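# Gradual learning and exponentially shallow certainty traps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Battigalli, Francetich, Lanzani and Marinacci (2019) show that ambiguity aversion makes a sophisticated decision maker more prone to abandon experimentation. We measure this effect when evidence arrives gradually. In a Bernoulli bandit with a safe arm, finitely many models and frequent decisions, ambiguity aversion $\lambda$ commands a one-period premium of order $\lambda$. Yet, under every rational strategy, the largest option value that the decision maker abandons is $\exp(-(K+o(1))/\lambda)$, where the constant $K$ is read off the ambiguity neutral solution. The added probability of a long-run mistake is also exponentially small, but positive. This small effect has qualitative consequences: no cutoff strategy is rational, and with two symmetric models no rational strategy exists. The last fact corrects the existence result of Battigalli et al.

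*JEL classification:* C73; D81; D83

*Keywords:* Ambiguity aversion; Experimentation; Dynamic inconsistency; Self-confirming equilibrium

## 1. Introduction

A decision maker (DM) who learns about an action only by taking it may settle on a familiar alternative and never discover her mistake. Battigalli, Francetich, Lanzani and Marinacci (2019, henceforth BFLM) call this a certainty trap. They prove that, with a single ambiguous action, an ambiguity averse DM quits experimenting no later than an ambiguity neutral one. This gives the sign of the effect. We ask how large it is when evidence arrives in small pieces and the DM can reconsider after each one.

One would expect an effect proportional to the coefficient $\lambda$ of ambiguity aversion, since each trial carries an ambiguity premium of that order. With conclusive breakthroughs, the effect is indeed at least this large (Example 1).

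With gradual evidence, it is smaller than every power of $\lambda$. We shorten the period while holding fixed the one-period problem, including its ambiguity premium. We measure the depth of a trap by the value that an ambiguity neutral DM would obtain from experimenting there. For every rational strategy, the deepest trap has depth

$$\exp\left(-\frac{K+o(1)}{\lambda}\right),\qquad K=\pi\,\inf\frac{\text{expected loss from a trial}}{\text{posterior variance of its mean payoff}},$$

up to a term that vanishes with the length of the period. The infimum is over the beliefs at which the neutral DM is about to quit (Theorem 1). The added probability of being trapped obeys exponential upper and lower bounds too (Theorem 2).

What remains of the effect is due to dynamic inconsistency: it vanishes, for any fixed $\lambda$, if the DM believes that she can commit (Proposition 3). It also changes the form of behavior. A rational strategy must quit at some beliefs and continue at more pessimistic ones, and when the belief space is too coarse to accommodate this pattern, no rational strategy exists (Theorem 3).

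**Related literature** The preferences are those of Klibanoff et al. (2005), in the dynamic version of BFLM. The static bias in favor of tested actions is due to Battigalli et al. (2015). The neutral benchmark goes back to Rothschild (1974) and, with Brownian information, to Bolton and Harris (1999). Anderson (2012), Li (2019) and Pourbabaee (2022) study ambiguous bandits under commitment or recursive preferences. The last has the information structure closest to ours. With multiplier preferences, it obtains a closed-form cutoff that increases with ambiguity aversion.

Skiadas (2013) shows that recursive smooth ambiguity aversion disappears from *preferences* in the Brownian limit, and Hansen and Miao (2018) restore it by rescaling. Our scaling keeps it in the preferences at first order. It is the effect on *behavior* that nearly disappears.

Three earlier ideas enter our analysis. Smooth ambiguity premia are of second order in the stakes (Maccheroni et al., 2013). Equilibria of time-inconsistent stopping problems satisfy a smooth fit condition, and may fail to exist under mean-variance objectives (Christensen and Lindensjö, 2020). A naive agent facing a diffusion can keep finding small skewed gambles that justify continuing (Ebert and Strack, 2015). Non-monotone stopping also arises in Auster et al. (2024), for a sophisticated maxmin agent in a Wald problem. To our knowledge, neither the exponential law nor the logarithmic divergence that causes it appears in this literature.

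**Outline** Sections 2 and 3 set up the problem. Section 4 measures certainty traps, and Section 5 studies their shape. Section 6 discusses the scope of the results. All proofs are in the appendix.

## 2. Framework

### 2.1. Static environment

Let $\Theta\subset[-1,1]\setminus\{0\}$ be a finite set with both positive and negative elements, and let $\mu$ be a full-support prior on it. Let $h>0$ be small. Under model $\theta$, the state $\xi\in\{1,-1\}$ equals $1$ (a win) with probability $(1+h\theta)/2$.

There are two actions. The *safe* action pays $0$ and reveals nothing. The *ambiguous* action reveals $\xi$ and yields utility $\xi/h$, so its expected payoff is $\theta$.

For a belief $\nu$, let $m(\nu)$ and $v(\nu)$ be the mean and variance of $\theta$. Ambiguity attitudes are described by a continuous, strictly increasing and concave function $\phi$ on $[-1,1]$. Our yardstick is $\phi_\lambda(x)=-e^{-\lambda x}$. One function is *at least as averse* as another if it is an increasing concave transformation of it.

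Under $\phi_\lambda$, the one-period value of the ambiguous action is $m(\nu)-\lambda v(\nu)/2+O(\lambda^2)$. This value does not depend on $h$. Hence, neither does the set of beliefs that support the safe action as a self-confirming equilibrium.

### 2.2. Dynamic environment

States $\xi_1,\xi_2,\dots$ are i.i.d., with law $P_\theta$. A period lasts $h^2$ units of time, payoffs are flow rates, and the discount factor is $\delta=e^{-rh^2}$ for a fixed $r>0$. The payoff accumulated in $t$ trials is
$$S_t=h(\xi_1+\dots+\xi_t),$$
which approximates a Brownian motion with drift $\theta$.

Starting from $\nu$, let $\nu_t$ be the posterior after $t$ trials. Let $\nu^+$ and $\nu^-$ be the posteriors after one win and after one loss. The *belief range* consists of the posteriors reachable from $\mu$.

## 3. Value and rational strategies

A *plan* is a stopping time $\tau\in\{0,1,\dots,\infty\}$: the DM runs $\tau$ trials and then plays safe forever. Let $T=h^2\tau$ and $u_\theta(s)=P_\theta(T>s)$. The expected flow payoff at time $s$ under $\theta$ is $\theta u_\theta(s)$. Thus, criterion (5) of BFLM, multiplied by $1-\delta$, is

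$$W_\phi(\nu,\tau)=\int_0^\infty re^{-rs}\,\phi^{-1}\Big(\sum_\theta\nu(\theta)\,\phi\big(\theta u_\theta(s)\big)\Big)\,ds.\tag{1}$$

Following BFLM, a strategy $\alpha$ is *rational* if it is pure, depends only on the current belief, and admits no profitable one-period deviation. Such a strategy is described by its set $\mathcal T$ of *traps*, the beliefs in the belief range at which it plays safe. Let
$$\tau_\nu=\inf\{t\ge1:\nu_t\in\mathcal T\}.$$
Deviating to the safe action multiplies the current value by $\delta$. Deviating at a trap replaces the value $0$ with $W_\phi(\nu,\tau_\nu)$. Hence, $\alpha$ is rational if and only if, throughout the belief range,

$$W_\phi(\nu,\tau_\nu)\ge0\ \text{ for }\nu\notin\mathcal T,\qquad W_\phi(\nu,\tau_\nu)\le0\ \text{ for }\nu\in\mathcal T.\tag{2}$$

**Proposition 1.** *If $|\Theta|\ge3$, a rational strategy exists. If $\Theta=\{-b,g\}$ with $b\ne g$, one exists for all but countably many $h$.*

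Let $N(\nu,\tau)$ be the value (1) for linear $\phi$. Then $U(\nu)=\sup_\tau N(\nu,\tau)$ is the optimal value of an ambiguity neutral DM.

**Definition 1.** The *depth* of a rational strategy is $B(\alpha)=\sup_{\nu\in\mathcal T}U(\nu)$.

The depth is zero under ambiguity neutrality. In general, it is the largest loss of expected discounted payoff, over all histories, from following $\alpha$ instead of the Bayesian optimum (see (7) below).

## 4. The depth of certainty traps

Call a belief in the belief range *marginal* if experimenting is optimal for the neutral DM at that belief, but not after one more loss. Define

$$\kappa(\nu)=\frac{\pi\,|m(\nu)|}{v(\nu)},\qquad K_h=\inf_{\nu\text{ marginal}}\kappa(\nu),\qquad \bar K_h=\sup_{\nu\text{ marginal}}\kappa(\nu).$$

**Proposition 2.** *As $h\to0$, $K_h$ and $\bar K_h$ stay bounded and bounded away from zero. If $\Theta=\{-b,g\}$, both converge to*
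$$K=\frac{\pi}{4r}\Big(g-b+\sqrt{(g+b)^2+8r}\Big).$$

Our main result holds for every rational strategy, so it requires no equilibrium selection.

**Theorem 1.** *For every $\varepsilon>0$ there is $C$ such that the following holds whenever $\lambda,h\in(0,1/C]$ and $\alpha$ is rational under $\phi$.*

*(i) If $\phi$ is at most as averse as $\phi_\lambda$, then $B(\alpha)\le e^{-(K_h-\varepsilon)/\lambda}+Ch^2$.*

*(ii) If $\phi$ is at least as averse as $\phi_\lambda$, then $B(\alpha)\ge e^{-(K_h+\varepsilon)/\lambda}-Ch^2$.*

A heuristic calculation explains the constant. Consider a belief at which a further cumulative loss of $y$ would make the neutral DM quit. The neutral value of continuing is about $r|m|y^2$.

Suppose that future selves quit where the neutral DM does. Then the probability of still experimenting at time $s$ is about $y\sqrt{2/(\pi s)}$ for $y^2\ll s\ll1$, under every model. Ambiguity premia are quadratic in exposure, so they add up to about
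$$\int_{y^2}^1 r\cdot\frac{\lambda v}{2}\cdot\frac{2y^2}{\pi s}\,ds=\frac{r\lambda v}{\pi}\,y^2\log\frac1{y^2}.$$
They exceed the neutral value when $y^2<e^{-\kappa/\lambda}$. Some selves must therefore quit early.

The harder question is whether early quitting unravels, since it lowers the value of continuing for other selves. To rule this out, we look at the self who quits farthest from the neutral boundary. Whatever her successors do, they reduce her exposure to ambiguity along with her expected gain. At any larger distance, the gain prevails.

The next result concerns realized behavior. Let $\Delta(\alpha)$ be the true probability that $\alpha$ ends in a trap, minus the same probability for a neutral DM who experiments when indifferent.

**Theorem 2.** *Suppose that $m(\mu)>0$ and that the true model is $\bar\theta=\max\Theta$. For every $\varepsilon>0$ there is $C$ such that, whenever $\lambda,h\in(0,1/C]$ and $\alpha$ is rational under $\phi_\lambda$,*
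$$e^{-(\bar K_h+\varepsilon)/(2\lambda)}-Ch\ \le\ \Delta(\alpha)\ \le\ e^{-(K_h-\varepsilon)/(2\lambda)}+Ch.$$
*The upper bound holds for every prior and every true model in $\Theta$.*

With two models, the exponents match by Proposition 2. The following example shows that gradual evidence is essential.

**Example 1** *(Breakthroughs).* Let $\Theta=\{-1,1\}$, with information as in Keller et al. (2005). The ambiguous action pays $-1$, except that under the good model it pays $2/h^2-1$ with probability $h^2$. The one-period values are the same as before.

Let $p$ be the probability of the good model at the last trial on the path without breakthroughs. Under $\phi_\lambda$, condition (2) and the premium bound (4) below give
$$0\le(1-\delta)\big[2p-1-2\lambda e^{-2\lambda}p(1-p)\big]+\delta h^2p.$$
As $h\to0$, this requires $p\ge p^0+c\lambda$ for small $\lambda$, where $c>0$ and $p^0=r/(2r+1)$ is the neutral cutoff. Under the good model, the probability of a trap equals the odds at quitting divided by the prior odds. For a prior above $p^0$, it therefore rises at least in proportion to $\lambda$. ▲

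## 5. The shape of certainty traps

In this section, ambiguity aversion is fixed and need not be small.

**Proposition 3.** *Let $\phi$ be at most as averse as some $\phi_\lambda$. There is $C$ such that, for small $h$, every $\nu$ in the belief range with $U(\nu)>Ch\log(1/h)$ admits a plan $\tau$ with $W_\phi(\nu,\tau)>0$.*

Delay lowers a positive value. So a DM who chooses her ex-ante best strategy at such a belief starts with a trial. A naive DM does this in every period, and her traps have vanishing depth as $h\to0$.

A sophisticated DM faces two conflicting requirements. At the edge of a solid region of traps, a trial is a small gamble of the kind used in Proposition 3. Hence, such a region has vanishing depth. But Theorem 1(ii) keeps the depth away from zero.

To state the consequence, write $\nu\le_{lr}\nu'$ if $\nu'(\theta)/\nu(\theta)$ is nondecreasing in $\theta$. A strategy is *monotone* if its traps form a lower set of the belief range in this order. With two models, these are the cutoff strategies.

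**Theorem 3.** *Let $\phi$ be at least as averse as $\phi_{\lambda'}$ and at most as averse as $\phi_{\lambda''}$, where $0<\lambda'\le\lambda''$. For all sufficiently small $h$:*

*(i) no rational strategy is monotone;*

*(ii) if $\Theta=\{-g,g\}$, no rational strategy exists.*

A neutral DM has a monotone rational strategy, and so does a myopic DM with any ambiguity attitude. Part (i) is thus a joint effect of foresight and ambiguity aversion.

Part (ii) contradicts Proposition 2 of BFLM, which asserts existence for every prior. Their proof obtains a subgame perfect equilibrium among selves from Hellwig and Leininger (1987), and takes selves with equal beliefs to act alike. This last property cannot always be secured. In the symmetric bandit, a win and a loss cancel, so beliefs recur. Proposition 1 restores existence in our problem when they do not.

## 6. Concluding remarks

The static ambiguity premium does not determine the size of the long-run bias. The same premium produces a bias of at least first order with breakthroughs, and an exponentially small one with gradual evidence.

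Our results concern one ambiguous action and the pure stationary strategies of BFLM. We do not treat mixed or calendar-dependent strategies, under which the DM could pause and later resume. Theorem 1 identifies the exponent of the depth, but not the prefactor. With three or more models, the two exponents in Theorem 2 may differ.

## Appendix A. Proofs

From Section A.2 on, $h$ is small. Positive constants $c,C$ may change from line to line. Unless otherwise stated, they depend only on $\Theta$, $r$ and $\mu$. We write $P_0$ for the law of fair coin tosses, and omit the index of sequences.

### A.1. Existence

**Proof of Proposition 1.** We first check that the belief determines the numbers of wins and losses. For integers $(i,j)\ne(0,0)$, the function
$$\theta\mapsto i\log(1+h\theta)+j\log(1-h\theta)$$
has at most one critical point. It is therefore not constant on three points, which settles the case $|\Theta|\ge3$. For two models, it suffices that the ratio of $\log\frac{1+hg}{1-hb}$ to $\log\frac{1+hb}{1-hg}$ be irrational. This ratio is analytic in $h$ and equals $1-(g-b)h+O(h^2)$. If $b\ne g$, it is rational for only countably many $h$.

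Now declare all beliefs reached after $n$ or more trials to be traps. Working backward, declare an earlier belief $\nu$ a trap if and only if $W_\phi(\nu,\tau_\nu)<0$. This is well defined because $\tau_\nu$ depends only on later beliefs. As $n\to\infty$, a subsequence of these sets converges pointwise. Along it, each $u_\theta(s)$ converges. By dominated convergence, the limit set satisfies (2). □

### A.2. Survival probabilities

For a plan $\tau$ and $q>0$, let
$$L_\theta(q)=1-E_\theta e^{-qT}=\int_0^\infty qe^{-qs}u_\theta(s)\,ds.$$
Write $L_\theta=L_\theta(r)$ and $\bar L=\sum_\theta\nu(\theta)L_\theta$. Then $N(\nu,\tau)=\sum_\theta\nu(\theta)\theta L_\theta$. If $\tau\ge1$, then $L_\theta\ge1-\delta\ge ch^2$.

Call an adapted process $Y$ a *walk* if $|Y_{t+1}-Y_t-h\xi_{t+1}|\le2h^2$ for all $t$, or if $-Y$ has this property. Its steps are at most $2h$ in absolute value. For $r\le q\le h^{-2}$, define $k_-,k_+>0$ by
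$$\log\cosh(k_-h)+4k_-h^2=qh^2=\log\cosh(k_+h)-4k_+h^2.$$
Since $\log\cosh z$ is comparable to $\min(z^2,z)$, we have $c\sqrt q\le k_\pm\le C\sqrt q$. Moreover, $k_\pm\sim\sqrt{2q}$ if $q\to\infty$ and $qh^2\to0$.

**Lemma 1.** *Let $Y$ be a walk and $\tau$ a plan such that $Y_{t\wedge\tau}$ is bounded below. Suppose that $X=(Y_0-Y_\tau)1_{\{\tau<\infty\}}$ satisfies $X\le\ell$, where $\ell\ge h$. For $\theta\in\Theta\cup\{0\}$:*

*(a) If $r\le q\le h^{-2}$, then*
$$\frac{k_-E_\theta X}{1+k_-\ell}\le L_\theta(q)\le k_+e^{k_+\ell}E_\theta X^+.$$

*(b) If $\ell^2\le s\le1/r$, then $s\,u_\theta(s)\le\int_0^su_\theta\le C\sqrt s\,E_\theta X^+$.*

*(c) If $Y_0=y\ge0$ and $\tau$ is the first time that $Y$ is negative, then $c\min(y,1)\le L_\theta\le C(y+h)$.*

**Proof.** We use Wald's exponential martingale argument. Since
$$E_\theta e^{\mp kh\xi}=\cosh(kh)\,(1\mp h\theta\tanh(kh)),$$
the logarithm of the conditional expectation of $e^{-k(Y_{t+1}-Y_t)}$ is within $4kh^2$ of $\log\cosh(kh)$. Hence, $e^{-qh^2t-k(Y_t-Y_0)}$ is a supermartingale for $k=k_-$ and a submartingale for $k=k_+$. Stopped at $\tau$, it is bounded, and it tends to zero on $\{\tau=\infty\}$. Therefore,
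$$E_\theta e^{-qT+k_-X}\le1\le E_\theta e^{-qT+k_+X}.\tag{3}$$

The right inequality gives
$$L_\theta(q)\le E_\theta\big[e^{-qT}(e^{k_+X}-1)\big]\le k_+e^{k_+\ell}E_\theta X^+.$$
The left one gives
$$L_\theta(q)\ge k_-E_\theta[e^{-qT}X]\ge k_-\big(E_\theta X-\ell L_\theta(q)\big).$$
This proves (a). For (b), use the monotonicity of $u_\theta$, the bound $\int_0^su_\theta\le e\,s\,L_\theta(1/s)$, and (a).

In (c), $y<X\le y+2h$ on $\{\tau<\infty\}$. So (3) with $q=r$ yields $1-e^{-k_-y}\le L_\theta\le1-e^{-k_+(y+2h)}$. □

Define the total ambiguity premium $\Pi_\lambda=N-W_{\phi_\lambda}$, and let
$$J=\int_0^\infty e^{-rs}\operatorname{Var}_\nu\big(\theta u_\theta(s)\big)\,ds.$$
For $x\in[-1,1]^\Theta$, the second derivative of $a\mapsto\log E_\nu e^{-ax}$ is the variance of $x$ under a tilted measure. The density of that measure lies in $[e^{-2a},e^{2a}]$. Taylor's formula thus gives, at each date and hence after integration,
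$$e^{-2\lambda}\,\frac{r\lambda}2J\le\Pi_\lambda\le e^{2\lambda}\,\frac{r\lambda}2J.\tag{4}$$

**Lemma 2.** *Consider a sequence of instances of Lemma 1 with $\ell\to0$. Suppose there are numbers $D>0$ such that $E_\theta X^+\sim D$ and $E_\theta X^-=o(D)$ for all $\theta\in\Theta$. Then, for any beliefs $\nu$,*
$$J=\frac4\pi\,v(\nu)D^2\log\frac1\ell+o\Big(D\ell\log\frac1\ell\Big).$$

**Proof.** Note that $D\le(1+o(1))\ell$. Let $\Lambda=\log(1/\ell)$ and $I=[\ell^2\Lambda,1/\Lambda]$. Take any sequence of times $s\in I$ and fix $a>0$. For $q=a/s$, we have $q\to\infty$ and $q\ell^2\to0$. Lemma 1(a) then gives $L_\theta(a/s)\sim D\sqrt{2a/s}$.

Hence, the nonincreasing functions $\psi(x)=\sqrt s\,u_\theta(sx)/D$ satisfy
$$\int_0^\infty e^{-ax}\psi(x)\,dx\ \longrightarrow\ \sqrt{2/a}=\int_0^\infty e^{-ax}\sqrt{\frac2{\pi x}}\,dx.$$
If the Laplace transforms of measures on $[0,\infty)$ converge at every $a>0$ to that of a measure, then their distribution functions converge to its distribution function at all continuity points (Feller, 1971, XIII.1, Theorem 2a). So $\int_0^x\psi\to2\sqrt{2x/\pi}$ for all $x$. By monotonicity, $\psi(1)$ lies between the averages of $\psi$ over short intervals on either side of $1$. Thus, $\psi(1)\to\sqrt{2/\pi}$.

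The sequence of times was arbitrary, so $u_\theta(s)\sim D\sqrt{2/(\pi s)}$ uniformly on $I$. Since $\int_Ids/s\sim2\Lambda$, the interval $I$ contributes $(4/\pi)(v(\nu)+o(1))D^2\Lambda$ to $J$.

Elsewhere, bound the variance by $\max_\theta u_\theta^2$ and use Lemma 1(b). The interval $[0,\ell^2]$ contributes $O(D\ell)$. The intervals $[\ell^2,\ell^2\Lambda]$ and $[1/\Lambda,1/r]$ contribute $O(D^2\log\Lambda)$. Later times contribute $O(D^2)$. □

### A.3. The ambiguity neutral benchmark

Extend $m$ and $N(\cdot,\tau)$ linearly to positive weight vectors $w$. Let $\hat U(w)=\sup_{\tau\ge1}N(w,\tau)$ and $U=\max(0,\hat U)$. Both functions are convex and positively homogeneous. The weights
$$w_t(\theta)=w(\theta)\prod_{i\le t}(1+h\theta\xi_i)$$
are proportional to the posterior. A change of measure gives
$$N(w,\tau)=E_0\sum_{t<\tau}(1-\delta)\delta^tm(w_t),\qquad \hat U(w)=(1-\delta)m(w)+\delta E_0U(w_1).\tag{5}$$

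Write $w\preceq w'$ if $\theta(w'(\theta)-w(\theta))\ge0$ for all $\theta$. Every $N(\cdot,\tau)$ is monotone in this order. Let $G_xw(\theta)=e^{x\theta}w(\theta)$. Since $1-\delta\le L_\theta\le1$ for $\tau\geq1$, the function $x\mapsto\hat U(G_xw)$ is continuous, strictly increasing, and changes sign.

Define the *distance* $d(w)$ by $\hat U(G_{-d(w)}w)=0$. It is invariant to scaling and monotone in $\preceq$, and $d(G_xw)=d(w)+x$. Experimenting is optimal for the neutral DM exactly when $d\ge0$.

Let $d_t=d(w_t)$. By these properties, $d_{t+1}-d_t$ lies between the least and the greatest of the numbers $\theta^{-1}\log(1+h\theta\xi_{t+1})$, $\theta\in\Theta$. Each of them is within $h^2$ of $h\xi_{t+1}$. So $(d_t)$ is a walk, and
$$G_{S_t-h^2t}\,w\preceq w_t\preceq G_{S_t+h^2t}\,w,\qquad|d_t-d_0-S_t|\le h^2t.\tag{6}$$

Call $\tau$ *admissible* if $d_t\ge0$ for all $t<\tau$. For such a plan, iterating (5) gives
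$$U(w)-N(w,\tau)=E_0[\delta^\tau U(w_\tau)]=\sum_\theta w(\theta)E_\theta[\delta^\tau U(\nu_\tau)].\tag{7}$$
In particular, $\tau^*=\inf\{t:d_t<0\}$ is optimal.

**Lemma 3.** *Let $\nu$ be a belief, $d=d(\nu)$, and $f(x)=U(G_x\nu)$.*

*(a) If $-1\le x\le x'\le1$, then $0\le f(x')-f(x)\le C\big((d+x')^++h\big)(x'-x)$.*

*(b) If $d\ge0$, then $c\min(d,1)^2\le U(\nu)\le Cd(d+h)$.*

*(c) If $0<d\le1$ and $0\le x\le d$, then $f(0)-f(-x)\ge\dfrac{x\,U(\nu)}{d(1+Cd)}$.*

*(d) Along any sequence with $d\to0$ and $d/h\to\infty$, eventually $m(\nu)\le-c$ and $v(\nu)\ge c$, and*
$$U(\nu)=(r|m(\nu)|+o(1))\,d^2.$$

**Proof.** (a) Use at $G_x\nu$ the plan that is optimal at $G_{x'}\nu$, and apply Lemma 1(c).

(b) The upper bound follows from (a) and $f(-d)=0$ if $d\le1$, and from $U\le1$ otherwise. For the lower bound, let $x=\min(d,1)/2$. The optimal plan at $G_{-x}\nu$ has nonnegative value there, and $L_\theta\ge cx$. Its value at $\nu$ is higher by $\sum_\theta\nu(\theta)\theta(1-e^{-x\theta})L_\theta\ge cx^2$.

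(c) Uniformly in $a\in[0,1]$, we have $\theta^{-1}\log(1-a+ae^{-d\theta})\ge-ad(1+Cd)$. With $a=x/(d(1+Cd))$, this gives
$$G_{-x}\nu\preceq(1-a)\nu+aG_{-d}\nu.$$
By convexity, $f(-x)\le(1-a)U(\nu)$.

(d) Fix $z\in(0,1)$ and start from $w=G_{-(1-z)d}\nu$, which is at distance $zd$. Let $\sigma$ be the first $t$ such that $d_t\notin(0,d)$ or $h^2t\ge d^{3/2}$. By (6), uniformly for $t\le\sigma$,
$$S_t=d_t-zd+o(d),\qquad|S_t|\le2d,\qquad w_t/\nu\to1.$$
Optional stopping gives $E_0S_\sigma=0$ and $E_0[h^2\sigma]=E_0S_\sigma^2\le4d^2$. So the time limit binds with vanishing probability. Otherwise, $S_\sigma/d$ is within $o(1)$ of $-z$ or of $1-z$. It follows that the upper exit has probability $z+o(1)$, and that $E_0[h^2\sigma]=(z(1-z)+o(1))d^2$.

By (6) and (a), $U(w_\sigma)$ is $U(\nu)+o(d^2)$ at the upper exit, $o(d^2)$ at the lower exit, and $O(d^2)$ always. Thus, (5) and (7) give
$$\frac{U(w)}{d^2}=z\Big(r\,m(\nu)(1-z)+\frac{U(\nu)}{d^2}\Big)+o(1).$$
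By (a), the left side lies between $0$ and $Cz^2+o(1)$. Divide by $z$, pass to the limit, and let $z\to0$. We obtain $U(\nu)/d^2+r\,m(\nu)\to0$. By (b), $m(\nu)\le-c$.

Finally, under $\tau^*$ every $L_\theta$ lies in $[cd,Cd]$, and $\sum_\theta\nu(\theta)\theta L_\theta\ge0$. So the positive models have total weight at least $c$. Together with $m(\nu)<0$, this gives $v(\nu)\ge c$. □

**Proof of Proposition 2.** A run of $n$ wins raises $d$ by between $nh/2$ and $2nh$, and changes the belief by factors $e^{O(nh)}$. A run of losses lowers $d$ in the same way. Marginal beliefs therefore exist and satisfy $0\le d<2h$. From any of them, a run of wins leads to a belief within $O(\sqrt h)$ of it with $d\in[\sqrt h,\sqrt h+2h]$. By Lemma 3(d), marginal beliefs have $m\le-c$ and $v\ge c$. This proves the first claim.

Now let $\Theta=\{-b,g\}$ and $\gamma=g+b$. Up to an additive constant, $d$ is the log odds divided by $\gamma$. Its increments are i.i.d. and equal $h\xi-h^2(g-b)/2+O(h^3)$. So $\delta^te^{-kd_t}$ is a $P_\theta$-martingale for a positive $k$ that converges, under $g$ and $-b$ respectively, to
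$$k_g=\sqrt{\gamma^2/4+2r}+\gamma/2,\qquad k_b=\sqrt{\gamma^2/4+2r}-\gamma/2.$$
At distance $d\sim\sqrt h$, optional stopping at $\tau^*$ gives $L_g/d\to k_g$ and $L_{-b}/d\to k_b$. Since $U=o(d)$, the odds of $g$ converge to $bk_b/(gk_g)$. With $Z=gk_g+bk_b$, we get $m\to-gb\gamma/Z$ and $v\to2r\gamma^2gb/Z^2$. Hence, $\kappa\to\pi Z/(2r\gamma)=K$. □

The same runs give a fact that we use below. Along any sequence in the belief range with $h\to0$ and $0\le d(\nu)\to0$,
$$K_h-o(1)\le\kappa(\nu)\le\bar K_h+o(1).\tag{8}$$

### A.4. Depth

Fix a rational strategy, and write $B=B(\alpha)$ and $\eta=\sup_{\nu\in\mathcal T}d(\nu)^+$. If $\nu\notin\mathcal T$, then Jensen's inequality and (2) give $N(\nu,\tau_\nu)\ge0$. So $d(\nu)\ge0$, as in Proposition 5 of BFLM. Consequently, $\tau_\nu$ is admissible whenever $d(\nu)\ge0$.

If $\phi$ is at most as averse as $\phi_\lambda$, then $W_{\phi_\lambda}\le W_\phi$. In that case, (2) implies
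$$N(\nu,\tau_\nu)\le\Pi_\lambda(\nu,\tau_\nu)\qquad\text{for all }\nu\in\mathcal T.\tag{9}$$

**Lemma 4.** *Let $\phi$ be at most as averse as $\phi_\lambda$. If $\nu\in\mathcal T$, $U(\nu)>0$ and $U(\nu)\ge B-h^3$, then the plan $\tau_\nu$ satisfies*
$$B\le\Pi_\lambda/\bar L+Ch.$$
*In particular, $B\le\lambda e^{2\lambda}/2+Ch$.*

**Proof.** By (7), $N\ge U(\nu)-B(1-\bar L)\ge B\bar L-h^3$. Combine this with (9) and $\bar L\ge ch^2$. The last claim follows from (4) and $rJ\le\bar L$. □

**Proof of Theorem 1(i).** If the claim fails, there is a sequence with $\lambda,h\to0$ whose $n$th term satisfies
$$B>e^{-(K_h-\varepsilon)/\lambda}+nh^2.\tag{10}$$
By Lemma 4, $B\to0$. Lemma 3(b) then gives $\eta\to0$, $\eta/h\to\infty$ and $B\le C\eta^2$.

Choose a trap $\nu$ with $d=d(\nu)\ge\eta-h^3$, and let $\tau=\tau_\nu$. We apply Lemma 1 to the walk $(d_t)$. The plan is admissible and stops only at traps, so
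$$-h^3\le X\le\ell:=d+2h.$$
Let $D=E_0X^+$ and $A=\{T\le d\}$.

*Step 1: the premium.* Lemma 1(a) with $q=r$ gives $D\ge ch^2$. Hence, $X^-\le h^3=o(D)$. For $\theta\in\Theta\cup\{0\}$, Lemma 1(b) gives
$$E_\theta[X^+;A^c]\le\ell\,u_\theta(d)\le C\sqrt d\,E_\theta X^+.\tag{11}$$
On $A$, the log likelihood ratio of $P_\theta$ to $P_0$ at time $\tau$ is bounded in absolute value by $|S_\tau|+T\le|X|+2T\le4d$. Thus, $E_\theta X^+\sim D$ for all $\theta$. Lemma 2, (4), $D\le\ell$ and $v(\nu)\ge c$ now yield
$$\Pi_\lambda\le(1+o(1))\,\frac{2r\lambda}\pi\,v(\nu)\,Dd\log\frac1d.\tag{12}$$

*Step 2: the expected gain.* By (6), $w_\tau\preceq G_{-X+2T}\nu$. So, on $A$, Lemma 3(a) gives
$$U(w_\tau)\le f(-X^+)+Cd(T+h^3).$$
By Lemma 3(c) and (d), and since $f(-x)=0$ for $d\le x\le\ell$,
$$f(0)-f(-X^+)\ge(r|m(\nu)|-o(1))\,d\,X^+.$$
By Lemma 1(b), $E_0[T;A]\le\int_0^du_0\le C\sqrt d\,D$, and
$$E_0[\delta^\tau U(w_\tau);A^c]\le B\sum_\theta\nu(\theta)u_\theta(d)\le Cd^{3/2}D.$$
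Substituting these bounds and (11) into (7), we obtain
$$N\ge(r|m(\nu)|-o(1))\,Dd.\tag{13}$$

*Step 3.* The behavior of future selves enters (12) and (13) only through $D$, which cancels in (9). By (8),
$$2\lambda\log(1/d)\ge\kappa(\nu)-o(1)\ge K_h-o(1).$$
Since $B\le Cd^2$, we get $\lambda\log(1/B)\ge K_h-o(1)$. This contradicts (10). □

**Lemma 5.** *Consider a sequence with $\lambda,h\to0$ and $\phi$ at least as averse as $\phi_\lambda$. Let $\nu$ be in the belief range, with $y=d(\nu)\to0$ and $y/h\to\infty$. Let $\tau$ be the first $t\ge0$ with $\nu_t\in\mathcal T$. If $E_\theta[d_\tau^+;\tau<\infty]=o(y)$ for all $\theta\in\Theta$, then*
$$2\lambda\log(1/y)\le\kappa(\nu)+o(1).$$

**Proof.** The hypothesis implies that eventually $\nu\notin\mathcal T$, so $\tau=\tau_\nu$. Since $\tau\le\tau^*$, Lemma 1(c) gives $P_\theta(\tau=\infty)\le Cy$. On $\{\tau<\infty\}$,
$$y-d_\tau^+\le X\le y+2h,\qquad X^-\le d_\tau^+.$$
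So Lemma 2 applies with $D=y$ and $\ell=y+2h$. By (2), $0\le W_\phi\le W_{\phi_\lambda}$, hence $\Pi_\lambda\le N\le U(\nu)$. By (4) and Lemma 3(d), this reads
$$(1-o(1))\,\frac{2r\lambda}\pi\,v(\nu)\,y^2\log\frac1y\le(r|m(\nu)|+o(1))\,y^2.\qquad\square$$

**Proof of Theorem 1(ii).** If the claim fails, there is a sequence with $\lambda,h\to0$ and $B+nh^2<e^{-(K_h+\varepsilon)/\lambda}$. Let $y_0=e^{-(K_h+\varepsilon/2)/(2\lambda)}$. Then $h=o(y_0)$ and, by Lemma 3(b), $\eta=o(y_0)$.

Take a marginal belief with $\kappa=K_h+o(1)$. Add wins until the distance lies in $[y_0,y_0+2h]$. The resulting belief still has $\kappa=K_h+o(1)$, and it satisfies the hypothesis of Lemma 5. Therefore, $K_h+\varepsilon/2\le K_h+o(1)$, a contradiction. □

**Proof of Theorem 2.** Let $\tau$ be the quitting time of $\alpha$, starting from $\mu$. Since $\tau\le\tau^*$, $\Delta$ is the true probability of $\{\tau<\infty,\ \tau^*=\infty\}$.

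*Upper bound.* From distance $d\ge0$, Lemma 1(c) gives $P_\theta(\tau^*=\infty)\le C(\min(d,1)+h)$ for every $\theta$. By Lemma 3(b), $\Delta\le C(\sqrt B+h)$. Now apply Theorem 1(i) with $\varepsilon/2$.

*Lower bound.* We have $d_{t+1}-d_t\ge h\xi_{t+1}-h^2\bar\theta/2-Ch^3$. So $e^{-\bar\theta d_t/2}$ is a $P_{\bar\theta}$-supermartingale for small $h$. From distance $d\ge0$, it follows that $P_{\bar\theta}(\tau^*=\infty)\ge1-e^{-\bar\theta d/2}$.

Suppose that $\Delta+nh<e^{-(\bar K_h+\varepsilon)/(2\lambda)}$ along a sequence with $\lambda,h\to0$. Let $y_0=e^{-(\bar K_h+\varepsilon/2)/(2\lambda)}$, so that $h=o(y_0)$. Lemmas 4 and 3(b) give $\eta\to0$. Hence,
$$E_{\bar\theta}[d_\tau^+;\tau<\infty]\le C\Delta=o(y_0).\tag{14}$$

Next, $c\le d(\mu)\le C$. The first inequality follows from $U(\mu)\ge m(\mu)>0$ and Lemma 3(b). For the second, consider the belief proportional to $G_{1-d(\mu)}\mu$, which is at distance $1$. Its optimal plan has nonnegative value and every $L_\theta\ge c$. So the positive models have weight at least $c$ there, which bounds $d(\mu)$.

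Let $\rho$ be the first $t$ with $d_t\le y_0$. By (6) and the central limit theorem at $t=\lfloor h^{-2}\rfloor$, $P_{\bar\theta}(\rho<\infty)\ge c$. By (14), $P_{\bar\theta}(\tau<\rho)\to0$. So there is a history, ending at $\rho\le\tau$, conditional on which the expectation in (14) is still $o(y_0)$. Restart the clock there, at a belief $\nu$ with $y=d(\nu)\sim y_0$.

On $\{T\le1\}$, the likelihood ratios between models at time $\tau$ are bounded, by (6) and $\eta\to0$. Also, Lemma 1(c) gives
$$E_\theta[d_\tau^+;1<T<\infty]\le\eta\,u_\theta(1)\le C\eta y.$$
Thus, $E_\theta[d_\tau^+;\tau<\infty]=o(y)$ for every $\theta$. Lemma 5 and (8) give $\bar K_h+\varepsilon/2\le\bar K_h+o(1)$, a contradiction. □

### A.5. Shape

Here constants may also depend on the fixed ambiguity coefficients. We use the classical fact that $U$ is nondecreasing in $\le_{lr}$ (cf. Berry and Fristedt, 1985). It follows by value iteration: $m$ and the probability of a win are nondecreasing, updating preserves the order, and $\nu^-\le_{lr}\nu^+$.

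**Lemma 6.** *Let $\mathcal S$ be a subset of the belief range, $\nu\in\mathcal S$, and $\tau=\inf\{t\ge1:\nu_t\in\mathcal S\}$. Suppose that either*

*(a) $\mathcal S$ is a lower set and $\nu^+\notin\mathcal S$, or*

*(b) $\Theta=\{-g,g\}$ and $\nu$ is the greatest element of $\mathcal S$.*

*Then, for fixed $\lambda$, $\Pi_\lambda\le Ch\log(1/h)\,\bar L$.*

**Proof.** The derivative in $\theta$ of $\sum_{i\le t}\log(1+h\theta\xi_i)$ is within $2h^2t$ of $S_t$. So $\nu_t\ge_{lr}\nu$ if $S_t\ge2h^2t$, and $\nu_t\le_{lr}\nu$ if $S_t\le-2h^2t$.

In both cases, $\mathcal S$ contains no belief weakly above $\nu^+$. After two initial wins, the plan therefore continues as long as the walk $S_t-S_1-2h^2(t-1)$ stays nonnegative. This walk is at least $h/2$ at $t=2$. Lemma 1(c) gives $\bar L\ge ch$.

In case (a), the plan has stopped by the first time that $S_t+2h^2t<0$. In case (b), the belief returns to $\nu$ when $S_t=0$, so the plan has stopped by the first time that $\xi_1S_t<0$. Apply Lemma 1(b) to these times, conditioning on $\xi_1$ in the second case. We obtain $u_\theta(s)\le\min(1,Ch/\sqrt s)$ for $s\le1/r$. Hence, $J\le Ch^2\log(1/h)$, and (4) completes the proof. □

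**Proof of Proposition 3.** Suppose that $U(\nu)>0$. Let $\mathcal S$ consist of the beliefs $\nu'$ in the belief range such that $U(\nu')\le U(\nu)$ and $\nu'\not\ge_{lr}\nu^+$. This set satisfies condition (a) of Lemma 6. Outside it, $U\ge U(\nu)>0$, so the associated plan is admissible. By (7), $N\ge U(\nu)\bar L$. Therefore,
$$W_\phi\ge N-\Pi_\lambda\ge\big(U(\nu)-Ch\log(1/h)\big)\bar L.\qquad\square$$

**Proof of Theorem 3.** Apply Theorem 1(ii) with $\varepsilon=1$ and a fixed, sufficiently small $\lambda\le\lambda'$. Since $K_h$ is bounded, every rational strategy has
$$B\ge c>0\tag{15}$$
for all small $h$.

For fixed $h$, beliefs sufficiently concentrated on $\max\Theta$ are not traps. Indeed, the neutral continuation value of the strategy is nonnegative everywhere, so $N(\nu,\tau_\nu)\ge(1-\delta)m(\nu)$. On the other hand, $\Pi_{\lambda''}\le C(1-\nu(\max\Theta))$. For such beliefs, these bounds are incompatible with (9).

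(i) Suppose that $\mathcal T$ is a lower set. Take a trap with $U\ge B-h^3$, and add wins until reaching a trap $\nu$ with $\nu^+\notin\mathcal T$. The preceding paragraph shows that this happens. Since $U$ is monotone, $U(\nu)\ge B-h^3$. Lemmas 4 and 6(a), with coefficient $\lambda''$, give $B\le Ch\log(1/h)$. This contradicts (15) for small $h$.

(ii) If $\Theta=\{-g,g\}$, the belief range is ordered like the integers, by wins minus losses. The trap set of any rational strategy is nonempty and bounded above. Its greatest element $\nu$ has $U(\nu)=B$. Lemmas 4 and 6(b) give the same contradiction. □
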